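# The long step V-space method can stay slow on a nondegenerate semidefinite program with a straight central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang proved an $O(n\log(1/\epsilon))$ iteration bound for long step path-following with the V-space direction, where $n$ is the order of the matrix variable. We show that, up to a factor $\log n$, this bound is attained on a problem whose central path is a straight line and whose optimal solution is unique, nondegenerate and strictly complementary. The result concerns the longest step rule, any neighborhood parameter, any centering parameter $\gamma>1/3$, and large even $n$. From specially chosen starting points, arbitrarily close to the central path, the method needs $\Omega((n/\log n)\log(1/\epsilon))$ iterations as $\epsilon\to0$. Neither the problem nor the starting point depends on $\epsilon$. On a nondegenerate linear program, by contrast, every sufficiently late iteration multiplies the duality gap by at most $\gamma$.

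**Key words.** semidefinite programming, long step path following, V-space direction, lower bound, rate of convergence.

## 1. Introduction

The long step method of Kojima, Mizuno and Yoshise [6] was extended to semidefinite programming by Monteiro [10], with an $O(n^{1.5}\log(1/\epsilon))$ iteration bound. Monteiro and Y. Zhang [11] reached $O(n\log(1/\epsilon))$ with the Nesterov–Todd direction, and Sturm and S. Zhang [14] did so with the V-space direction of [15].

Lower bounds have been studied mainly for linear programming. Todd and Ye [16] showed that a family of long step methods can need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Mut and Terlaky [13] obtained every exponent below $1/2$ for a predictor-corrector method. Their examples, like those of Deza, Nematollahi and Terlaky [5] and Allamigeon et al. [2], have a central path with many turns. In all these results, a given instance is shown to be hard only over a bounded range of accuracies. Moreover, strictly complementary semidefinite programs admit superlinearly convergent path-following methods, see Luo, Sturm and Zhang [9]. One may therefore hope to replace the factor $n$ of [14] by a measure of curvature, or to remove it asymptotically under nondegeneracy.

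We show in this paper that neither improvement is possible. Our example is nondegenerate and strictly complementary, and its central path is straight. Suppose that the method steps to the boundary of its neighborhood, and that its centering parameter $\gamma$ exceeds $1/3$. For large even $n$ and suitable starting points, the gap then decreases no faster than $\exp(-O(k\log n/n))$ over the $k$ iterations following the first, for all $k$. This remains true for short step values such as $\gamma=1-1/\sqrt n$. For $\gamma\ge1-1/n$ the logarithm disappears, and we prove a matching upper bound.

The cause is a cycle. For fixed $\gamma<1$, one very successful step reduces the gap by a power of $n$, but leaves an off-diagonal block too large. The method spends $\Theta(n)$ iterations repairing this, and then takes the same successful step again. We show that nothing of the kind persists on a nondegenerate linear program. We also show that Nesterov–Todd steps, limited to the full Newton step, solve our example from the same starting point at a rate independent of $n$.

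Some ingredients have predecessors. Kojima, Shida and Shindoh [7] observed that off-diagonal blocks of the order of the square root of the gap can obstruct superlinear convergence. Muramatsu and Vanderbei [12] used an explicitly solvable semidefinite program to show that primal-dual affine scaling can fail. Periodic and chaotic behavior of affine scaling in linear programming was studied in [3, 4].

**Notation.**
We write $\mathcal S$ for the symmetric $n\times n$ matrices, with inner product $X\bullet Z=\operatorname{tr}XZ$ and norm $\|\cdot\|_F$. For nonsymmetric matrices, $G\bullet U=\operatorname{tr}G^{\mathrm T}U$. The positive semidefinite cone is $\mathcal S_+$, and $\lambda_{\min}$ denotes the smallest eigenvalue.

### 1.1. Problem statement

Given a subspace $\mathcal L\subset\mathcal S$ and matrices $X_0,C\in\mathcal S$, the primal problem is to minimize $C\bullet X$ over $\mathcal F_P=(X_0+\mathcal L)\cap\mathcal S_+$. The dual slack matrices form the set $\mathcal F_D=(C+\mathcal L^\perp)\cap\mathcal S_+$. A feasible pair $(X,Z)$ has duality gap $X\bullet Z=n\mu$, and it lies on the central path if $XZ=\mu I$ with $\mu>0$. For $\theta\in(0,1)$, the wide neighborhood is

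$$\mathcal N(\theta)=\{(X,Z)\in\mathcal F_P\times\mathcal F_D\mid\lambda_{\min}(XZ)\ge\theta^2\mu\}.$$

### 1.2. The long step V-space method

We recall the method of [14]. For a positive definite pair, choose an invertible $L_d$ with $L_d^{-1}XL_d^{-\mathrm T}=L_d^{\mathrm T}ZL_d=:V$. The eigenvalues of $V^2$ are those of $XZ$. For each $D_v\in\mathcal S$, the system

$$\Delta X\in\mathcal L,\qquad\Delta Z\in\mathcal L^\perp,\qquad L_d^{-1}\Delta XL_d^{-\mathrm T}+L_d^{\mathrm T}\Delta ZL_d=D_v\tag{1}$$

has exactly one solution. The V-space direction with centering parameter $\gamma$ is given by

$$D_v=\gamma\sqrt\mu\,I-V.\tag{2}$$

It does not depend on the choice of $L_d$, which is unique up to an orthogonal right factor. Put $X(t)=X+2t\Delta X$ and $Z(t)=Z+2t\Delta Z$, so that $t=1$ is the full Newton step. Let $t(\theta)$ be the largest number such that $(X(t),Z(t))\in\mathcal N(\theta)$ for all $t\in[0,t(\theta)]$.

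**Algorithm 1** (Longest step rule). Start from $(X^{(0)},Z^{(0)})\in\mathcal N(\theta)$. While the gap exceeds $\epsilon$, solve (1)–(2) and take the step $t(\theta)$.

The analysis in [14] covers this rule for $\gamma<1$ and $\gamma\le2\theta$. We allow every $\gamma\in(0,1]$; if $\gamma=1$, the starting point must be off the central path. We write $\mu_k=X^{(k)}\bullet Z^{(k)}/n$ and

$$\phi:=\frac{\operatorname{tr}V}{n\sqrt\mu},\qquad b:=2(1-\gamma\phi).$$

From $\Delta X\bullet\Delta Z=0$ and $\|V\|_F^2=n\mu$ we get

$$\mu(t):=\frac{X(t)\bullet Z(t)}n=(1-bt)\mu,\qquad\left\|V/\sqrt\mu-I\right\|_F^2=2n(1-\phi).\tag{3}$$

### 1.3. The example

Let $n=2(M+1)$, and define two diagonal matrices of order $M+1$,

$$G=\operatorname{diag}(\sqrt M,1,\dots,1),\qquad\tilde G=\operatorname{diag}(-\sqrt M,1,\dots,1).$$

Note that $G\bullet\tilde G=0$. The variables of our problem are a scalar $x$ and a symmetric matrix $Y$:

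$$(P_n)\qquad\min\left\{\operatorname{tr}Y\;\middle|\;X=\begin{pmatrix}I&xG\\xG&Y\end{pmatrix}\succeq0\right\}.$$

The dual slack matrices are

$$Z=\begin{pmatrix}S&U\\U^{\mathrm T}&I\end{pmatrix}\succeq0\quad\text{with }G\bullet U=0,$$

and the gap is $\operatorname{tr}Y+\operatorname{tr}S$.

The only optimal pair is $X^*=\operatorname{diag}(I,0)$, $Z^*=\operatorname{diag}(0,I)$, and it is strictly complementary. It is primal and dual nondegenerate in the sense of [1], since $\mathcal L$ contains all matrices supported on the lower right block and $\mathcal L^\perp$ contains all those supported on the upper left block. The central path is the half-line

$$X=\operatorname{diag}(I,\mu I),\qquad Z=\operatorname{diag}(\mu I,I).$$

## 2. Worst-case analysis

Fix $\theta\in(0,1)$ and $\gamma\in(1/3,1]$. Throughout this section $n$ is sufficiently large. The threshold for $n$ and all implied constants depend only on $\theta$ and $\gamma$. For $\gamma\in[3/4,1]$, they depend on $\theta$ alone.

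We consider the affine family of pairs

$$X=\begin{pmatrix}I&xG\\xG&Y\end{pmatrix},\qquad Z=\begin{pmatrix}Y&x\tilde G\\x\tilde G&I\end{pmatrix},\qquad Y=\operatorname{diag}(q,y,\dots,y),\tag{4}$$

and put $p:=q-Mx^2$. Pairing index $j$ with index $M+1+j$ splits $(X,Z)$ into blocks of order two. There is one *special block*,

$$X_1=\begin{pmatrix}1&\sqrt Mx\\\sqrt Mx&q\end{pmatrix},\qquad Z_1=\begin{pmatrix}q&-\sqrt Mx\\-\sqrt Mx&1\end{pmatrix},\qquad X_1Z_1=pI,$$

and there are $M$ copies of the *ordinary block*

$$X_2=\begin{pmatrix}1&x\\x&y\end{pmatrix},\qquad Z_2=\begin{pmatrix}y&x\\x&1\end{pmatrix}.$$

The pair is strictly feasible if and only if $p>0$ and $y>x^2$. Its gap is given by $(M+1)\mu=q+My$.

**Lemma 2.1.** *At a strictly feasible pair (4), the eigenvalues of $V$ are $\sqrt p$, twice, and $\sqrt y\pm x$, each $M$ times. The pair $(X(t),Z(t))$ again has the form (4), with*

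$$\begin{aligned}x(t)&=(1-t)x,\\ y(t)&=(1-2t)y+2t\gamma\sqrt{\mu y},\\ p(t)&=(1-2t)p+2t\gamma\sqrt{\mu p}-t^2Mx^2.\end{aligned}$$

Proof:
Take $L_d$ block diagonal, equal to $p^{-1/4}X_1^{1/2}$ on the special block and to $\operatorname{diag}(y^{-1/4},y^{1/4})$ on the ordinary blocks. The blocks of $V$ are then

$$V_1=\sqrt p\,I,\qquad V_2=\begin{pmatrix}\sqrt y&x\\x&\sqrt y\end{pmatrix},$$

which proves the first claim.

Any increments $(\Delta x,\Delta y,\Delta q)$ in (4) give $\Delta X\in\mathcal L$ and $\Delta Z\in\mathcal L^\perp$. Differentiating $X_1Z_1=(q-Mx^2)I$ yields

$$\Delta X_1Z_1+X_1\Delta Z_1=(\Delta q-2Mx\Delta x)I.$$

Conjugate this identity by the special block of $L_d$, and compute directly on the ordinary blocks. The left side of the last equation in (1) is found to have the blocks

$$\frac{\Delta q-2Mx\Delta x}{\sqrt p}\,I\qquad\text{and}\qquad\begin{pmatrix}\Delta y/\sqrt y&2\Delta x\\2\Delta x&\Delta y/\sqrt y\end{pmatrix}.\tag{5}$$

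Hence the unique solution of (1)–(2) is given by

$$\Delta x=-x/2,\qquad\Delta y=\gamma\sqrt{\mu y}-y,\qquad\Delta q-2Mx\Delta x=\gamma\sqrt{\mu p}-p.$$

The formulas follow, using $p(t)=q+2t\Delta q-M(x+2t\Delta x)^2$. □

In particular, if $\gamma<1$, then one iteration solves $(P_n)$ exactly from any point on the central path.

The formulas of Lemma 2.1 are invariant under $(x,y,p)\mapsto(\lambda x,\lambda^2y,\lambda^2p)$ for $\lambda\ne0$. We may therefore normalize $\mu=1$ at the start of each step, and describe a pair by its *state*

$$v:=\sqrt{p/\mu},\qquad h:=Mx^2/\mu.$$

With this normalization,

$$y=1+\frac{1-v^2-h}M,\qquad\phi=\frac{v+M\sqrt y}{M+1}.\tag{6}$$

Let

$$\eta:=\min\left\{\frac{(1-\theta)^2}8,\ \frac{3\gamma-1}6\right\},\qquad H:=\eta M.$$

We assume $H\ge10$, and consider only states with $\theta\le v<1$ and $0\le h\le H$.

By (3) and Lemma 2.1, $n(1-\phi)=(1-v)^2+h+M(1-\sqrt y)^2$. The last term is at most $M(1-y)^2\le1-v^2+h$, so that

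$$\frac{(1-v)^2+h}n\le1-\phi\le\frac{2(1-v+h)}n.\tag{7}$$

Thus $0<1-\phi\le2\eta$, and hence $\gamma\phi\ge1/3$. Setting $a:=2\gamma v(1-v\phi)$, we have

$$0<a\le2,\qquad0<b\le4/3.\tag{8}$$

We also need $b\neq1$ for bounded $h$. Since $1-b=(2\gamma-1)-2\gamma(1-\phi)$, it follows from (7) that for $h\le10$,

$$\begin{cases}b-1\ge1-2\gamma&\text{if }\gamma<1/2,\\ b-1\ge(1-v)^2/n&\text{if }\gamma=1/2,\\ 1-b\ge\gamma-1/2&\text{if }\gamma>1/2.\end{cases}\tag{9}$$

Finally, Lemma 2.1 and (3) give

$$f(t):=p(t)-\theta^2\mu(t)=(v^2-\theta^2)(1-bt)+at-ht^2.\tag{10}$$

The next lemma gives conditions under which the special block alone determines the step.

**Lemma 2.2.** *Let $ab<h\le H$. Then $f$ has exactly one positive zero $\tau$, and $\tau<1/b$. Suppose that*

$$h^+:=\frac{h(1-\tau)^2}{1-b\tau}\le H.$$

*Then the pair lies in $\mathcal N(\theta)$, we have $t(\theta)=\tau$, and the next iterate has state $(\theta,h^+)$.*

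Proof:
The concave quadratic $f$ is positive for small $t>0$, and $f(1/b)=(ab-h)/b^2<0$. This proves the first claim. It also shows that $p(t)\ge\theta^2\mu(t)>0$ on $[0,\tau]$.

Both $q(t)$ and $\mu(t)$ are affine in $t$. Their ratio equals $v^2+h$ at $t=0$ and $\theta^2+h^+$ at $t=\tau$, so it is at most $1+H$ on $[0,\tau]$. On this interval, therefore,

$$\frac{y(t)}{\mu(t)}\ge1-\eta,\qquad\frac{x(t)^2}{\mu(t)}\le\frac{1+H}M\le2\eta.$$

As $\sqrt{1-\eta}-\sqrt{2\eta}>\theta$, we obtain $\sqrt{y(t)}-|x(t)|>\theta\sqrt{\mu(t)}$. The whole segment thus lies in $\mathcal N(\theta)$. Just beyond $\tau$, the eigenvalue $p(t)$ violates the neighborhood condition. □

For $v=\theta$ we have $\tau=a/h$, and the algorithm reduces to a map of one variable. Regard $a$ and $b$ as functions of $h$, with $v=\theta$, and put

$$r:=h-ab,\qquad e:=a(1-b).$$

Under the conditions of Lemma 2.2, a step replaces $h$ by $F(h)$ and multiplies the gap by $\rho(h)$, where

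$$F(h)=\frac{(h-a)^2}{h-ab}=r-2e+\frac{e^2}r,\qquad\rho(h)=\frac rh.\tag{11}$$

Let $c:=\frac29\theta(1-\theta)$, so that $a\ge3c$.

By (6), $|d\phi/dh|=1/(n\sqrt y)\le2/n$. Hence $ab$ and $|e|$ have Lipschitz constants $O(1/n)$, and both $r$ and $r-|e|$ increase on $[0,H]$ with slope at least $1/2$. By (8), both are negative at $0$ and positive at $5$. Denote their zeros by $h_*$ and $\hat h$ respectively. Since $e(h_*)\ne0$ by (9),

$$0<h_*<\hat h<5.$$

The function $F$ is continuous on $(h_*,H]$, and $F(h)\to\infty$ as $h\downarrow h_*$. We now show that to the right of $\hat h$ it moves points down by bounded amounts, and that it can carry them all the way to the pole $h_*$.

**Lemma 2.3.** *We have $F(\hat h)<h_*$, and*

$$c\le h-F(h)\le4\qquad\text{for }\hat h\le h\le H.$$

Proof:
By (11), $h-F(h)=a(2-b)-e^2/r\le4$. For $h\ge\hat h$ we have $r\ge|e|$, so that (8) gives

$$h-F(h)\ge a(2-b-|1-b|)\ge a/3\ge c.$$

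At $\hat h$ we have $r=|e|$, and hence $F(\hat h)=4a\max\{b-1,0\}$. If $\gamma>1/2$, this is zero by (9). Let $\gamma\le1/2$. As $n\to\infty$, we have $a\to a_\infty:=2\gamma\theta(1-\theta)$ and $b\to2-2\gamma$, uniformly on $[0,5]$. Therefore

$$h_*-F(\hat h)\to a_\infty\big(2-2\gamma-4(1-2\gamma)\big)=2a_\infty(3\gamma-1)>0.\qquad\square$$

**Lemma 2.4.** *There exist $K=\Theta(n)$ and $h_0,\dots,h_K\in(h_*,H]$ such that*

$$F(h_0)=h_K,\qquad F(h_j)=h_{j-1}\quad(1\le j\le K),$$

*and $cj\le h_j-h_*\le4(j+1)$ for all $j$.*

Proof:
Let $g_0=h_*$. As long as $g_j\le F(H)$, Lemma 2.3 and the intermediate value theorem provide $g_{j+1}\in[\hat h,H]$ with $F(g_{j+1})=g_j$. Moreover $c\le g_{j+1}-g_j\le4$. The process thus ends at some $g_{K+1}\in(H-4,H]$, and $K=\Theta(n)$.

Put $J_j=[g_j,g_{j+1}]$ for $1\le j\le K$. Since $F$ has a pole at $g_0$, there is $g\in(g_0,g_1)$ with $F(g)\ge H$. Put $J_0=[g,g_1]$. Then

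$$F(J_0)\supset J_K,\qquad F(J_j)\supset J_{j-1}\quad(1\le j\le K).$$

We finish with the covering argument of Li and Yorke [8]. If the continuous image of a compact interval contains a compact interval $J$, then some compact subinterval is mapped exactly onto $J$. Pulling $J_0$ back around the loop, we obtain a compact interval $J\subset J_0$ whose successive images lie in $J_K,\dots,J_1$, with $F^{K+1}(J)=J_0\supset J$. So $F^{K+1}$ has a fixed point $h_0\in J$. Its orbit satisfies $h_j\in J_j$, which gives the stated bounds. □

By Lemma 2.2, Algorithm 1 runs through this cycle of states indefinitely once it has entered it. To measure its progress, let

$$\ell:=\log\big(2+(1-\gamma)n\big).$$

**Lemma 2.5.** *We have $-\log\rho(h_0)=O(\ell)$, and*

$$-\log\rho(h_j)=O\left(\frac{1-\gamma}j+\frac1n\right)\qquad(1\le j\le K).$$

Proof:
By (7),

$$b\le2(1-\gamma)+4(1+h)/n.\tag{12}$$

For $j\ge1$ we have $r(h_j)\ge cj/2$ and $1+h_j=O(j)$. The second claim follows from (12) and

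$$-\log\rho=\log(1+ab/r)\le2b/r.$$

Now evaluate all quantities at $h_0\le9$. By (11), $r=(h_0-a)^2/h_K=O(1/n)$. Together with (12), this gives $h_0=r+ab=O(1-\gamma+1/n)$. Also $e^2/r=h_K-r+2e\le H+4\le n$. Hence

$$\frac1{\rho(h_0)}=\frac{h_0}r\le\frac{nh_0}{e^2}=O\left(\frac{1+(1-\gamma)n}{e^2}\right).$$

By (9), $|e|=\Omega(1)$ if $\gamma\ne1/2$. If $\gamma=1/2$, then $|e|=\Omega(1/n)$ and $\ell=\Theta(\log n)$. The first claim follows in both cases. □

The cycle can be entered from arbitrarily close to the central path.

**Lemma 2.6.** *For every sufficiently small $\zeta>0$ there is $h\in(0,16\zeta]$ such that a pair with state $(1-\zeta,h)$ lies in $\mathcal N(\theta)$ and is followed by the state $(\theta,h_K)$. For this pair, $\|V/\sqrt\mu-I\|_F^2\le68\zeta$.*

Proof:
Fix $v=1-\zeta>\theta$, and let $h$ vary in $[0,16\zeta]$. By (7), $1-\phi\le34\zeta/n\le\zeta$. This gives the last claim, by (3), and it also gives $a\le4\zeta$. Thus $h-ab$ is negative at $0$ and positive at $16\zeta$. Let $h'$ be its largest zero in between.

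On $(h',16\zeta]$, the quantities $\tau$ and $h^+$ of Lemma 2.2 are continuous. As $h\downarrow h'$, the step $\tau$ tends to $1/b(h')$, which differs from $1$ by (9). Hence $h^+\to\infty$.

At $h=16\zeta$, (8) and (10) give $f(1/2)\ge(v^2-\theta^2)/3-4\zeta>0$ for small $\zeta$. So $\tau>1/2$. Using $f(\tau)=0$ and $a\le h/4$, we find

$$1-b\tau\ge(v^2-\theta^2)(1-b\tau)=h\tau^2-a\tau\ge h\tau^2/2.$$

Therefore $h^+\le2(1-\tau)^2/\tau^2\le2\le h_K$. Some intermediate $h$ has $h^+=h_K$, and Lemma 2.2 applies to it. □

We can now state the main result.

**Theorem 2.1.** *Let $\theta\in(0,1)$ and $\gamma\in(1/3,1]$. There are constants $\kappa$ and $n_0$ with the following property. For every even $n\ge n_0$ and every $\delta>0$, problem $(P_n)$ has a starting point in $\mathcal N(\theta)$, with $\|V/\sqrt\mu-I\|_F\le\delta$, from which the iterates of Algorithm 1 satisfy*

$$\mu_{k+1}\ge\mu_1\exp\left(-\frac{\kappa\,\ell\,k}n\right)\quad\text{for all }k\ge0,\qquad\ell=\log\big(2+(1-\gamma)n\big).$$

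*Hence, for every $\epsilon>0$, the number of iterations is at least*

$$\frac n{\kappa\,\ell}\,\log\frac{X^{(1)}\bullet Z^{(1)}}\epsilon.$$

*For $\gamma\in[3/4,1]$, the constants $\kappa$ and $n_0$ can be chosen to depend on $\theta$ only.*

Proof:
Start as in Lemma 2.6, with $68\zeta\le\min\{1,\delta^2\}$. From the first iterate on, $v=\theta$, and $h$ takes the values $h_K,h_{K-1},\dots,h_0$ periodically. By Lemma 2.5, one period decreases $\log\mu$ by

$$O\big(\ell+(1-\gamma)\log n+1\big)=O(\ell),$$

where we used $n^{1-\gamma}\le1+(1-\gamma)n$.

If $k\ge K/2$, then $k$ steps are contained in $O(k/n)$ periods. If $k<K/2$, then each of the $k$ steps has index $j\ge K/2$, and so decreases $\log\mu$ by $O(1/n)$. In both cases $\log(\mu_1/\mu_{k+1})=O(\ell k/n)$. □

Taking $(X^{(1)},Z^{(1)})$ as the starting point turns this into a bound in terms of the initial gap, as in [14]. For $1/3<\gamma\le1/2$, all steps satisfy $t(\theta)<1/b<1$. In that range the theorem also holds if steps beyond the full Newton step are forbidden.

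## 3. Comparison with upper bounds

For fixed $\gamma<1$ with $\gamma\le2\theta$, Theorem 2.1 is within a factor $O(\log n)$ of the bound in [14]. The constant in that bound grows like $1/(1-\gamma)$. For the longest step rule, this growth can be removed.

**Proposition 3.1.** *Let $\theta\in(0,1)$ and $\gamma\in(0,1]$. On every semidefinite program, Algorithm 1 satisfies*

$$\mu_{k+1}\le\left(1-\frac{\min\{(1-\theta)^2,\ 2\gamma\theta(1-\theta)\}}n\right)\mu_k\qquad(k\ge1).$$

Proof:
Normalize $\mu_k=1$. The iterate lies on the boundary of $\mathcal N(\theta)$, so $V$ has the eigenvalue $\theta$. By (3), $b\ge2(1-\phi)\ge(1-\theta)^2/n$. Also $\|D_v\|_F^2=n(\gamma^2-1+b)\le nb$.

The proof of Lemma 2.2 in [14] shows that for $0\le t\le1$, as long as the pair stays positive definite,

$$\lambda_{\min}(X(t)Z(t))\ge\theta^2\mu(t)+2\gamma\theta(1-\theta)t-t^2\|D_v\|_F^2.$$

That argument uses neither $\gamma<1$ nor $\gamma\le2\theta$. Hence the step either reaches a zero gap or has $t(\theta)\ge\min\{1,2\gamma\theta(1-\theta)/(nb)\}$. Now apply (3). □

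Fix $\theta$, and let $\gamma\in[3/4,1]$ depend on $n$ in any way. The worst-case coefficient of $\log(1/\epsilon)$ then lies between $\Omega(n/\log n)$ and $O(n)$. For $\gamma\ge1-1/n$ it is $\Theta(n)$, and $(P_n)$ attains this order.

Next we show that Theorem 2.1 has no analogue for nondegenerate linear programs. The estimate of the direction used below is a standard one, cf. [17].

**Proposition 3.2.** *Let $\gamma,\theta\in(0,1)$. Consider a linear program in standard form with an optimal basis $B$ and nonbasic set $N$, such that $x_B^*>0$ and $z_N^*>0$. From any starting point in $\mathcal N(\theta)$, Algorithm 1 either reaches the optimum or satisfies $\mu_{k+1}\le\gamma\mu_k$ for all large $k$.*

Proof:
Here all matrices are diagonal, and implied constants may depend on the instance. By Proposition 3.1, the iterates converge to the unique optimal pair. So $x_B$ and $z_N$ are bounded away from zero, while $x_N$ and $z_B$ are $O(\mu)$.

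The two scaled directions in (1) are orthogonal, so each has norm at most $\|D_v\|_F=O(\sqrt\mu)$. Undoing the scaling gives $\Delta x_N,\Delta z_B=O(\mu)$. Since $B$ is a basis, these components determine $\Delta x_B$ and $\Delta z_N$ linearly. Thus $\Delta x_i\Delta z_i=O(\mu^2)$ for all $i$. For $0\le t\le1/2$ it follows that

$$\begin{aligned}x_i(t)z_i(t)&=(1-2t)x_iz_i+2t\gamma\sqrt{\mu x_iz_i}+4t^2\Delta x_i\Delta z_i\\&\ge\theta^2\mu(t)+2t\gamma\theta(1-\theta)\mu-O(t^2\mu^2).\end{aligned}$$

For small $\mu$ we get $t(\theta)\ge1/2$, and $\mu(1/2)=\gamma\phi\mu\le\gamma\mu$. □

The Nesterov–Todd direction solves (1) with $D_v=\sigma\mu V^{-1}-V$, where $\sigma\in(0,1)$. Its full Newton step is $\alpha:=2t=1$.

**Proposition 3.3.** *Fix $\sigma,\theta\in(0,1)$ and let $n$ be large. Apply the Nesterov–Todd direction to $(P_n)$, with $\alpha=\min\{1,2t(\theta)\}$, from the starting point constructed for Theorem 2.1. Then*

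$$\mu_{k+1}\le\left(1-\tfrac14\sigma^4(1-\sigma)(1-\theta^2)\right)\mu_k\qquad\text{for all }k\ge0.$$

Proof:
By (5), this direction also preserves the family (4). With $\mu=1$ and $\beta:=\frac12(1+\sigma/(y-x^2))$, we obtain

$$x(\alpha)=(1-\alpha\beta)x,\qquad p(\alpha)=(1-\alpha)p+\alpha\sigma-\alpha^2\beta^2h,\qquad\mu(\alpha)=1-\alpha(1-\sigma).$$

We claim that $v\le1$ and $h\le4/\sigma^3$ throughout. These bounds hold initially. They imply $y-x^2=1+O(1/n)$, and so $1/2\le\beta\le1$.

Consider any $\alpha\in[0,1]$ with $p(\alpha)\ge0$. Clearly $p(\alpha)\le\mu(\alpha)$. If $\alpha\le\sigma$, then $(1-\alpha\beta)^2\le(1-\alpha/2)^2\le\mu(\alpha)$, so $h$ does not increase. If $\alpha>\sigma$, then $p(\alpha)\ge0$ forces $h\le4/\sigma^2$, and the new value of $h$ is at most $h/\sigma$. This proves the claim, also for the intermediate points of a step.

The eigenvalues of $XZ$ on the ordinary blocks therefore remain $(1+O(n^{-1/2}))\mu(\alpha)$, and never restrict the step. On the special block,

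$$p(\alpha)-\theta^2\mu(\alpha)\ge\alpha\sigma(1-\theta^2)-4\alpha^2/\sigma^3.$$

Hence $\alpha\ge\sigma^4(1-\theta^2)/4$ in every iteration. □

Theorem 2.1 concerns exact longest steps from specially chosen points of the family (4). We make no claim about generic starting points, or about the shorter steps that [14] also permits. The threshold $1/3$ cannot be lowered within our construction: for $\gamma<1/3$, (11) gives $F\ge4a(b-1)>h_*$ for large $n$, so an orbit of $F$ cannot return to the pole. It remains open whether another nondegenerate problem is asymptotically slow for $\gamma\le1/3$, and whether the factor $\log n$ can be removed for fixed $\gamma<1$.
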